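# A SHORT REGRET ANALYSIS OF MISSPECIFIED MULTI-AGENT CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Anonymous (2026) gives the multi-agent algorithm HM-UCB a regret bound of $\tilde O(R\sqrt{dNT\log(KN)}+\varepsilon\sqrt d\,NT+Bd)$. That theorem is false as printed. We identify four repairs, justify each by a counterexample, and give a short self-contained proof of the repaired theorem. Both leading terms are retained. The last term is $Bd$ when agents act in turn and, unavoidably, $BdN$ when they act simultaneously. Earlier analyses follow the damage done by misspecification through every elimination stage. Ours stops at one critical stage: before it the best linear arm cannot be eliminated, and after it every remaining arm is good enough. The argument needs two elementary lemmas and a geometric sum, and it saves a logarithmic factor in the misspecification term.

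## 1 INTRODUCTION

Consider several recommendation platforms that stock different products and pool their feedback. A shared linear model lets each platform learn from the others, but its approximation error is unknown. Anonymous (2026), hereafter *the source paper*, models this as a contextual bandit with $N$ agents, $K$ arms, $T$ rounds and dimension $d$. Its Theorem 1 asserts that the algorithm HM-UCB satisfies, with high probability,

$$\mathrm{Reg}(T)=\tilde O\Big(R\sqrt{dNT\log(KN)}+\varepsilon_{\rm w}\sqrt d\,NT+Bd\Big).\tag{1}$$

Here $R$ is the noise scale, $B$ bounds the reward gaps, and $\varepsilon_{\rm w}$ is a catalog-weighted misspecification level.

HM-UCB filters the arms through stages of increasing precision. Under misspecification a stage can discard the best arm, so the established analysis tracks how the best remaining arm deteriorates from stage to stage. We show that this tracking is unnecessary.

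We do not prove (1) literally, because it is false. We prove a corrected statement and show why each correction is needed.

### 1.1 CONTRIBUTION

- **A shorter proof.** The elimination margin of HM-UCB already absorbs the misspecification at all stages before a critical one. Later stages need no analysis, since they only shrink the candidate set. This gives Theorem 1, with explicit constants and without using any earlier bandit result.
- **A sharper bound.** With $S$ stages, we save a factor $S$ in the misspecification term and $\sqrt S$ in the noise term, relative to the source paper's calculation.
- **A corrected statement.** Theorem 2 shows that four features of the printed statement each make it fail: the weighted update, the weighted misspecification level, the term $Bd$ under simultaneous play, and the conditional noise assumption.

### 1.2 RELATED WORK

**Linear Contextual Bandits.** Separating the samples into stages to obtain independence is due to Auer (2002), and underlies SupLinUCB (Chu et al., 2011). Counting samples with a determinant is also standard (Abbasi-Yadkori et al., 2011). Our two lemmas are versions of these ideas, proved here in full. Li et al. (2019) sharpen the logarithmic factors when there is no misspecification. The $\sqrt{dT}$ rate requires features fixed in advance. For adaptively chosen features, Jin (2026) proves a lower bound $\Omega(K^{1/4}\sqrt{dT})$ when $2\le K\le d$ and $T\ge d^2$.

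**Misspecified Linear Bandits.** Lattimore et al. (2020) control the bias by Cauchy–Schwarz, as we do, and lose $O(\varepsilon\sqrt d)$ in each elimination phase. The closest work is Takemura et al. (2021), which proves the single-agent bound for unknown $\varepsilon$ and supplies the source paper's proof template. That analysis and the SupLinUCB analysis of Zhang et al. (2023) also pay for misspecification at every stage.

The principle behind our shortcut has precedents. For fixed arm sets, nestedness is used to disregard later phases in misspecified pure exploration (Zhu et al., 2021) and after a failed phase (arXiv:2612.23457). In linear MDPs, Zhang et al. (2024) add an exit test that can fire only at depth of order $\log(1/\varepsilon)$ or more. Our contribution is to apply the principle to the existing elimination rule, with one cutoff for both noise and misspecification.

**Multi-Agent Bandits.** Fan et al. (2023) analyze a federated SupLinUCB. Chan et al. (2021) study simultaneous play and obtain a burn-in term of order $BdN$, so that term is not new.

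## 2 PROBLEM FORMULATION

Agent $n\in[N]$ has a nonempty catalog $K_n\subseteq[K]$. In round $t\in[T]$ it sees features $x_t(i)\in\mathbb R^d$, pulls an arm $i_{t,n}\in K_n$, and receives $\mu_{t,n}(i_{t,n})+\eta_{t,n}(i_{t,n})$. The joint regret is

$$\mathrm{Reg}(T)=\sum_{t,n}\Big(\max_{i\in K_n}\mu_{t,n}(i)-\mu_{t,n}(i_{t,n})\Big).$$

We assume $\|x_t(i)\|_2\le L$ and $|\mu_{t,n}(i)-\mu_{t,n}(j)|\le B$.

**Definition 1 (Misspecification).** Suppose that $\|\theta\|_2\le M$ and $|\mu_{t,n}(i)-\theta^\top x_t(i)|\le\varepsilon_n$ for all $t,n$ and $i\in K_n$. Set

$$\varepsilon=\max_n\varepsilon_n,\qquad w_n=|K_n|/K,\qquad \varepsilon_{\rm w}=\sum_n w_n\varepsilon_n .$$

The source paper states its theorem with $\varepsilon_{\rm w}$. The proofs of its Lemmas 9 and 10, however, require a bound on every $\varepsilon_n$, and we use $\varepsilon$. The agents know neither quantity.

**Condition 1.** The features and means are fixed in advance. The vectors $\eta_{t,n}=(\eta_{t,n}(i))_{i\in K_n}$ are independent over $(t,n)$. Each coordinate is $R$-sub-Gaussian: $\mathbb E e^{z\eta_{t,n}(i)}\le e^{z^2R^2/2}$ for all real $z$.

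We list the $H=NT$ pulls by round and then by agent. Rewards are shared after each block of $b\in\{1,N\}$ pulls. For $b=1$ the agents act in turn. For $b=N$ they act simultaneously, as in the source paper.

## 3 ALGORITHM

Fix $c>1$, $\lambda>0$ and $\delta\in(0,1)$, and set

$$\gamma_s=\frac{c^{-s}}{\sqrt b},\qquad S=\max\Big\{1,\Big\lceil\tfrac12\log_c\tfrac{H}{bd}\Big\rceil\Big\},\qquad \alpha=R\sqrt{2\log\tfrac{2KSH}{\delta}}+\sqrt\lambda\,M .$$

Stage $s$ keeps a set $\Psi_s$ of recorded pulls, initially empty. Writing $x_j$ and $r_j$ for the feature and reward of pull $j$, let

$$V_s=\lambda I_d+\sum_{j\in\Psi_s}x_jx_j^\top,\qquad \hat\theta_s=V_s^{-1}\sum_{j\in\Psi_s}r_jx_j .$$

> **Algorithm 1 (HM-UCB with unweighted pooling).**
>
> For each pull $(t,n)$, start with $s=1$ and $I=K_n$. For $i\in I$ compute the width $u(i)=\|x_t(i)\|_{V_s^{-1}}$ and the index $U(i)=x_t(i)^\top\hat\theta_s+\alpha u(i)$. Take the first branch that applies.
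>
> 1. *Confidence branch.* If $\max_I u\le\sqrt{d/H}$, pull the first maximizer of $U$ in $I$.
> 2. *Stage branch.* If $\max_I u\le\gamma_s$, keep in $I$ only the arms with $U(i)\ge\max_I U-2c\alpha\gamma_s$. Repeat with stage $s+1$.
> 3. *Exploration branch.* Pull the first $i\in I$ with $u(i)>\gamma_s$. Add this pull to $\Psi_s$ when the block ends.

Every pull ends by stage $S$, because $\gamma_S\le\sqrt{d/H}$.

These are the three branches of HM-UCB. The printed algorithm multiplies each recorded reward by $w_n$, and we delete that factor. For $b=N$ we also divide the thresholds by $\sqrt N$. Section 5.1 treats the original thresholds.

## 4 THEORETICAL FINDINGS

We state the results here and prove them in Appendix B.

### 4.1 Upper bound

**Theorem 1 (Regret upper bound).** *Let $D=d\log\big(2+HL^2/(d\lambda)\big)$ and $C=4c+4c^4/(c-1)$. Under Condition 1, with probability at least $1-\delta$, Algorithm 1 satisfies*

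$$\mathrm{Reg}(T)\le C\Big(\alpha\sqrt{2DH}+\frac{\varepsilon H\sqrt{2D}}{c-1}\Big)+2\varepsilon H+2c^2bBD.\tag{2}$$

*In particular, for $c-1=\Theta(1)$ and $\lambda=R^2/M^2$,*

$$\mathrm{Reg}(T)=\tilde O\Big(R\sqrt{dNT\log(KN)}+\varepsilon\sqrt d\,NT+Bdb\Big).$$

Here $\tilde O$ hides logarithms of $T$ and $1/\delta$ and the logarithm $D/d$. The source paper's explicit constants contain the same logarithms. The bound has exactly the form (1), with $\varepsilon$ in place of $\varepsilon_{\rm w}$, when $b=1$. The same holds for $b=N$ once $T\ge B^2dN/R^2$.

**Table 1: Comparison with the stage-wise analysis** (Takemura et al., 2021; Anonymous, 2026).

| Step | Stage-wise analysis | This proof |
|---|---|---|
| Loss from misspecification | accumulated over stages | charged once, at the cutoff |
| Deep stages | analyzed one by one | not analyzed |
| Confidence branch | separate lemma and regret sum | same inequality as elimination |
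| Sum over stages | Cauchy–Schwarz | geometric series |
| Leading terms | $\alpha\sqrt{SDH}+S\varepsilon H\sqrt D$ | $\alpha\sqrt{DH}+\varepsilon H\sqrt D$ |

### 4.2 Lower bounds

**Theorem 2 (Failure of the printed statement).** *Let $c=2$, $\delta=1/4$ and $\lambda=R^2/M^2$. Each of the following occurs with probability at least $1/3$ on instances allowed by the source paper. In (a), (b) and (d), $T$ is any sufficiently large horizon.*

- *(a) **Weighted update.** With no noise and $\varepsilon=0$, the printed HM-UCB has regret at least $T-4$, while (1) is polylogarithmic in $T$.*
- *(b) **Weighted level.** With no noise, any given algorithm has regret at least $T/2$, while (1) is $\tilde O(\sqrt T)$.*
- *(c) **Simultaneous play.** With no noise, $\varepsilon=0$, $b=N$ and $T\ge d$, any given algorithm has regret at least $BdN/4$, while (1) is $\tilde O(\sqrt N)$ as $N\to\infty$.*
- *(d) **Dependent noise.** With $N=1$, a full catalog, fixed features, $\varepsilon=0$ and conditionally sub-Gaussian noise, HM-UCB with the tie-breaking of Algorithm 1 has regret at least $T/5$, while (1) is $\tilde O(\sqrt T)$.*

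## 5 CASE STUDY

### 5.1 The original thresholds

Run Algorithm 1 with the parameters for $b=1$, so that $\gamma_s=c^{-s}$, but share rewards only after each round. Apart from the value of $S$ inside the logarithm in $\alpha$, this is the printed algorithm with its weights deleted.

**Corollary 1.** *Let $\bar\varepsilon=(\sum_n\varepsilon_n^2)^{1/2}$. Under Condition 1, with probability at least $1-\delta$, this variant satisfies (2) with $b=1$, with $\bar\varepsilon$ in place of $\varepsilon$, and with $BNDS$ added.*

Note that $\bar\varepsilon\le\varepsilon_{\rm w}/\min_nw_n$. With full catalogs all weights equal one. In that case the corollary gives both leading terms of (1) for the printed update and the printed level $\varepsilon_{\rm w}$.

### 5.2 Bounded rewards with dependent noise

For bounded rewards, the rounding device of Agrawal & Goyal (2012) removes the independence requirement.

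**Corollary 2.** *Suppose the features and means are fixed in advance. Suppose each reward lies in $[0,1]$ and has mean $\mu_{t,n}(i_{t,n})$ given the chosen arm and the full history of earlier pulls. If each reward $r$ is replaced by a fresh $\mathrm{Bernoulli}(r)$ draw before it is recorded, then Theorem 1 holds with $R=1/2$.*

## 6 CONCLUSION AND FUTURE WORK

Stopping the analysis at a critical stage gives a shorter and sharper regret proof for the repaired HM-UCB. Taking $N=1$ gives the same simplification for misspecified SupLinUCB. We leave open whether some algorithm can replace $\max_n\varepsilon_n$ by the plain average of the $\varepsilon_n$ without knowing them.

## A USEFUL FACTS

**Fact 1 (Sub-Gaussian tail).** If the $\eta_j$ are independent and $R$-sub-Gaussian, and the constants $a_j$ satisfy $\sum a_j^2\le u^2$, then for $q\in(0,1)$,

$$\mathbb P\Big(\Big|\sum a_j\eta_j\Big|>Ru\sqrt{2\log(2/q)}\Big)\le q .$$

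**Fact 2 (Determinant and trace).** A positive semidefinite $d\times d$ matrix $A$ satisfies

$$1+\operatorname{tr}A\le\det(I_d+A)\le(1+\operatorname{tr}A/d)^d.$$

The first inequality follows by expanding the product over eigenvalues, and the second is AM–GM.

## B DETAILED PROOFS

### B.1 Proof of Theorem 1

**Lemma 1 (Stage size).** *At all times, $|\Psi_s|\le(b+\gamma_s^{-2})D\le2D/\gamma_s^2$.*

*Proof.* Suppose a block adds $k\le b$ pulls to $\Psi_s$. Each has width above $\gamma_s$. Apply Fact 2 to $A=V_s^{-1/2}\big(\sum_{\rm new}x_jx_j^\top\big)V_s^{-1/2}$. It shows that $\log\det V_s$ grows by at least

$$\log(1+k\gamma_s^2)\ge\frac{k\gamma_s^2}{1+k\gamma_s^2}\ge\frac{k}{b+\gamma_s^{-2}} .$$

The total growth is at most $D$, by the upper bound in Fact 2. Finally, $b\le\gamma_s^{-2}$. □

For a recorded pull write $r_j=\theta^\top x_j+\zeta_j+\eta_j$, where $|\zeta_j|\le\varepsilon$ and $\eta_j$ is the noise. Let

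$$\kappa_s=\Big(\sum_{j\in\Psi_s}\zeta_j^2\Big)^{1/2}\le\varepsilon\sqrt{|\Psi_s|}.$$

**Lemma 2 (Prediction error).** *With probability at least $1-\delta$, at every pull $(t,n)$, for every $s\le S$ and every $x=x_t(i)$,*

$$|x^\top(\hat\theta_s-\theta)|\le(\alpha+\kappa_s)\,\|x\|_{V_s^{-1}} .$$

*Proof.* Fix the pull, the stage and the arm. Put $u=\|x\|_{V_s^{-1}}$ and $a_j=x^\top V_s^{-1}x_j$ for $j\in\Psi_s$. The definition of $V_s$ gives

$$\sum_ja_j^2+\lambda\|V_s^{-1}x\|_2^2=u^2,\qquad x^\top(\hat\theta_s-\theta)=\sum_ja_j\eta_j+\sum_ja_j\zeta_j-\lambda\theta^\top V_s^{-1}x .$$

By Cauchy–Schwarz, the last two terms have absolute value at most $\kappa_su$ and $\sqrt\lambda Mu$.

For the noise term, fix a set $J$ of pulls and an arm for each. Let $E$ be the event that the current $\Psi_s$ equals $J$, with those arms. We claim that $E$ is determined by the noise vectors outside $J$.

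Take a run in $E$ and alter the noise vectors on $J$. Suppose the two runs have so far recorded the same pulls and arms at each of the stages $1,\dots,s$. The pulls recorded below stage $s$ lie outside $J$, so their rewards agree. The next pull is therefore treated identically below stage $s$. If it reaches stage $s$, the branch taken and the arm explored depend only on its features, $I$ and $V_s$, so they agree too. By induction the altered run lies in $E$, which proves the claim.

Given $E$, the $a_j$ and $u$ are thus constants, and the $\eta_j$ remain independent and $R$-sub-Gaussian. By Fact 1, $|\sum a_j\eta_j|\le(\alpha-\sqrt\lambda M)u$ except with conditional probability $\delta/(KSH)$. Average over the finitely many events $E$, and take a union bound over pulls, stages and arms. □

*Proof of Theorem 1.* Work on the event of Lemma 2. Define the cutoff and the critical stage by

$$\tau=\sqrt{\frac{2D}{H}}+\frac{\varepsilon\sqrt{2D}}{(c-1)\alpha},\qquad p=\min\{s\ge1:\gamma_s\le\tau\}.$$

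Fix a pull $(t,n)$. Let $f(i)=\theta^\top x_t(i)$, let $i^\circ$ maximize $f$ over $K_n$, and call $f(i^\circ)-f(i)$ the *gap* of arm $i$. The regret of the pull is at most its gap plus $2\varepsilon$.

**One comparison.** Suppose stage $s$ takes the Stage branch or the Confidence branch. All widths in $I$ are then at most $v$, where $v=\gamma_s$ or $v=\sqrt{d/H}$ respectively. In both cases

$$\kappa_sv\le\varepsilon\sqrt{2D}\le(c-1)\alpha\tau .\tag{3}$$

The first case uses Lemma 1. The second uses $|\Psi_s|\le H$ and $d\le2D$. By Lemma 2, $U-f$ takes values in $[-\kappa_sv,\,(2\alpha+\kappa_s)v]$ on $I$. Hence for all $i,j\in I$,

$$\big|\,[U(i)-U(j)]-[f(i)-f(j)]\,\big|\le2(\alpha+\kappa_s)v\le2c\alpha\max\{v,\tau\}.\tag{4}$$

**The cutoff.** In a Stage branch with $s<p$, the right side of (4) equals the elimination margin $2c\alpha\gamma_s$, so $i^\circ$ is not eliminated. Thus $i^\circ\in I$ on entering any stage $s\le p$. Comparing with $i^\circ$ in (4) gives two bounds.

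- An arm that survives the elimination at a stage $s\le p$ has gap at most $4c\alpha\max\{\gamma_s,\tau\}$.
- An arm chosen by the Confidence branch at a stage $s\le p$ has gap at most $2c\alpha\tau$, since $\sqrt{d/H}\le\tau$.

An arm chosen after stage $p$ has survived stage $p$. So every pull outside $\Psi_1\cup\dots\cup\Psi_p$ has gap at most $4c\alpha\tau$.

**The sum.** By Lemma 1, the pulls in $\Psi_1$ have total regret at most $2c^2bBD$. A pull in $\Psi_{s+1}$ with $1\le s<p$ has survived stage $s$. The gaps of these pulls therefore sum to at most

$$\sum_{s=1}^{p-1}\frac{2D}{\gamma_{s+1}^2}\cdot4c\alpha\gamma_s=8c^3\alpha D\sum_{s=1}^{p-1}\frac1{\gamma_s}\le\frac{8c^4\alpha D}{(c-1)\tau}\le\frac{4c^4}{c-1}\,\alpha\tau H .$$

Here we used $\gamma_s>\tau$ for $s<p$, and $2D\le\tau^2H$. Altogether,

$$\mathrm{Reg}(T)\le C\alpha\tau H+2\varepsilon H+2c^2bBD,$$

which is (2). □

### B.2 Proof of Theorem 2

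The printed algorithm has $\gamma_s=2^{-s}$, so its elimination margins at stages 1 and 2 are $2\alpha$ and $\alpha$. In (b) and (c) we draw the instance at random, and averaging then yields a fixed instance.

**(a)** Take $N=d=2$, $K=3$, $K_1=\{1,2\}$ and $K_2=\{3\}$. Let $\theta=(3,2)$, $M=\sqrt{13}$, $L=B=1$ and $R=1/T$. Arm 2 always has feature $e_2$, and arm 3 always has feature $e_1$. Arm 1 has feature $e_2$ in rounds 1 to 4 and $e_1$ afterwards.

Both agents explore at stage 1 in the first four rounds. With weights $2/3$ and $1/3$, the printed update gives

$$V_1=(4+\lambda)I_2,\qquad\hat\theta_1=\frac{(4,\;16/3)}{4+\lambda}.$$

All later stage-1 widths equal $(4+\lambda)^{-1/2}\in(T^{-1/2},1/2)$, so this estimate never changes. From round 5 on, the index of arm 1 is below that of arm 2 by at least $4/15$. This exceeds $2\alpha$ for large $T$. Agent 1 therefore discards its best arm and loses 1 in each such round.

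**(b)** Take $N=2$, $d=1$, $K=T$, $K_1=\{1,2\}$, $K_2=[K]$ and $R=B=L=M=1$. All features are zero. In each round, independently choose one of arms 1 and 2 uniformly and give it mean 1 for agent 1. All other means are zero. Then $\varepsilon_{\rm w}=2/T$, while the regret of any algorithm is $\mathrm{Binomial}(T,1/2)$.

**(c)** Take $K=2$, full catalogs, and $\theta$ uniform on $\{\pm B/2\}^d$. Let $x_t(1)=-x_t(2)=e_t$ for $t\le d$, with zero features afterwards. The choices in round $t$ are independent of the $t$-th coordinate of $\theta$. So the regret has mean $BdN/2$. It never exceeds $BdN$, and hence it is at least $BdN/4$ with probability at least $1/3$.

**(d)** Adaptive sampling can create small biases that add up across coordinates (see Lattimore, 2023). We use the noise to make the algorithm sample adaptively in this way.

Take $K=2$, $R=1$, $m=\lceil\log^2T\rceil$ and $d=2m+1$, with orthonormal basis $e_0,e_1,\dots,e_m,e_1',\dots,e_m'$. Then $\alpha=1+\sqrt{2\log(16ST)}$, whatever the value of $M$. Put $M=3\alpha\sqrt m$, so that $\lambda\le1$, and let

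$$\theta=-e_0-\frac{\alpha(4+\lambda)}2\sum_{j=1}^me_j' .$$

Then $\|\theta\|_2\le M$. The features below allow $L=2$ and $B=3\alpha$, so (1) is $\tilde O(\sqrt T)$. All widths arising at stages 1 and 2 are at least $1/9$, so for large $T$ the Confidence branch is never taken there.

To *offer* a vector means to give it to both arms. The noise is zero unless specified. Let $\sigma_j,\xi_j$ be independent uniform signs. First offer $2e_0$ and then $e_0$, which are recorded at stages 1 and 2 respectively. Then play four rounds for each $j\in[m]$.

1. Offer $2e_j$. It is recorded at stage 1.
2. Offer $e_j$ with noise $\sigma_j$. It is recorded at stage 2.
3. Offer $2e_j'$ with noise $\nu_j=\xi_j\mathbf 1\{\sigma_j=1\}$. It is recorded at stage 1.
4. Give arms 1 and 2 the features $e_j'$ and $e_j$.

Given the past, each noise value is zero or a fresh sign, so the noise is conditionally 1-sub-Gaussian.

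In the fourth round the two stage-1 widths are equal, and the estimates are $-2\alpha+2\nu_j/(4+\lambda)$ and $0$. Arm 1 is therefore eliminated exactly when $\nu_j=-1$. In that case stage 2 records $e_j$ again, and otherwise it records $e_j'$. Consequently

$$Z_j:=e_j^\top\hat\theta_2=\begin{cases}1/(2+\lambda)&\text{if }(\sigma_j,\xi_j)=(1,-1),\\ \sigma_j/(1+\lambda)&\text{otherwise.}\end{cases}$$

The $Z_j$ are independent, lie in $[-1,1]$, and have mean $-1/[4(1+\lambda)(2+\lambda)]\le-1/24$. By Chebyshev's inequality, $\sum_jZ_j\le-m/48$ with probability tending to one. Assume this event.

In all remaining rounds, use the features

$$x=\frac{1}{4\sqrt m}\sum_{j=1}^me_j,\qquad y=\frac{e_0}{4},$$

whose means are $0$ and $-1/4$. At stage 1 their widths are equal and below $1/2$, and their estimates differ by at most $1/4$, so both survive. At stage 2 both widths are at most $1/4$, and

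$$U(y)-U(x)\ge\frac{\sqrt m}{192}-\frac{\alpha+1}4>\alpha$$

for large $T$. So $x$ is eliminated, and stages 1 and 2 never receive another record. The regret is at least $(T-4m-2)/4\ge T/5$. □

### B.3 Proofs of the corollaries

*Proof of Corollary 1.* Lemma 2 holds unchanged. The proof of Theorem 1 uses Lemma 1 only in the final sum and in (3).

For the sum, the determinant argument gives $|\Psi_s|\le ND+D/\gamma_s^2$. The excess over $2D/\gamma_s^2$ costs at most $BND$ per stage.

For (3), each round that adds to $\Psi_s$ raises $\log\det V_s$ by at least $\log(1+\gamma_s^2)\ge\gamma_s^2/2$. So there are at most $\min\{2D/\gamma_s^2,\,H\}$ such rounds. Each adds at most $\bar\varepsilon^2$ to $\kappa_s^2$, which gives (3) with $\bar\varepsilon$ in place of $\varepsilon$. Since $\varepsilon\le\bar\varepsilon$, the rest of the proof applies. □

*Proof of Corollary 2.* Given the earlier arms and rounded rewards and the current arm, the next rounded reward is $\mathrm{Bernoulli}(\mu_{t,n}(i_{t,n}))$. The arm sequence therefore has the same law as under independent Bernoulli rewards, which satisfy Condition 1 with $R=1/2$. The regret depends only on that sequence. □
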